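# From Operators to Weights: Consistency of Graph Controllable Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph controllable embeddings (GCE) predict the next observation of an object by summing kernel conditional embeddings over its neighbors. The main theorem of Cheng et al. (2025) states that this prediction, and the distribution it induces, are consistent. We give a short proof that needs no convergence of the estimated operators. A ridge prediction is a weighted sum of responses, its weights minimize a quadratic that bounds its error, and one explicit competitor makes this quadratic small. The only probabilistic tool is the variance of a sum of independent terms. The proof covers all bounded embedding operators, weakens the condition on the regularization, and gives a finite-sample bound. A separate argument yields almost sure convergence. We also determine when the edge-by-edge formula printed with the original theorem has the right limit, and show that a joint fit needs no condition beyond the additive model.

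## 1 Introduction

A controller for a stochastic system of interacting objects needs a model of how each object responds to its neighbors. GCE (Cheng et al., 2025) builds such a model in a reproducing kernel Hilbert space (RKHS), with one linear operator for each edge of the interaction graph. Its basic guarantee, Theorem 1 of that paper, is that the prediction at a given input becomes correct as the sample grows. We prove this guarantee by studying a single vector of weights.

**Conditional Embeddings.** Song et al. (2009) introduced the ridge estimator of a conditional embedding and analyzed it under range conditions. Later work treats it as vector-valued regression (Grünewälder et al., 2012; Park & Muandet, 2020). Rates follow from smoothness assumptions and concentration inequalities for operators (Talwai et al., 2021; Li et al., 2022). Mohammadi et al. (2026) obtain pointwise consistency when the error in the covariance operator is small compared with the square of the regularization parameter. For scalar responses and risk averaged over inputs, Mourtada & Rosasco (2022) replace concentration by exchangeability and operator convexity.

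**Balancing Weights.** In causal inference, ridge predictions are viewed as weighted averages whose weights minimize a worst-case error. That error is then bounded by substituting oracle weights (Kallus, 2020; Hirshberg et al., 2019, Lemma 1 and Eq. 5). This is the closest earlier argument to ours, and we take the idea from it. Bach (2017) uses similar comparison weights for kernel quadrature. The minimum value is also a Gaussian process posterior variance (Kanagawa et al., 2018), whose decay is studied by Vazquez & Bect (2009) and Lederer et al. (2019). Evaluation at a point generally has no exact oracle weights, so we use approximate ones, and we allow Hilbert-valued responses.

The original proof of the GCE theorem applies a strong law to covariance operators and then invokes perturbation theory. It leaves three difficulties. (1) *Operator convergence:* its first step asserts convergence in operator norm, which fails even for an object that never moves. (2) *Marginal and joint effects:* it identifies a sum of separate regressions with the joint conditional mean, which is an additional hypothesis. (3) *Induced distribution:* an estimated embedding need not be the embedding of a probability measure.

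Our contributions are as follows. (1) **A short proof:** consistency follows from one elementary inequality, Lemma 1. (2) **A precise statement:** we cover the edge-wise estimator under the identities on which the original theorem rests, and a joint estimator under the additive identity alone. (3) **Stronger convergence:** the embeddings converge in mean square and almost surely, and the induced probability measures converge weakly.

## 2 Preliminaries

**Notation and Setup.** Fix an object $i$, and let $j$ range over its neighborhood $\mathcal E(i)$, which includes $i$. The input of object $j$ is its history and action, $X^j=(H^j,A^j)$, and $X=(X^1,\dots,X^N)$. The next observation $O^i\in\mathbb O$ has conditional law $P(\cdot\mid x)$. All underlying spaces are compact metric spaces and all kernels are continuous, so features are bounded and the RKHSs are separable. The kernel $k$ on $\mathbb O$ is characteristic, with feature map $\phi$ into $\mathcal H$. We write

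$$
Y=\phi(O^i),\qquad \zeta_j(x)=\phi_{\mathbb H}(h^j)\otimes\phi_{\mathbb A}(a^j),\qquad \zeta(x)=\bigoplus_j\zeta_j(x).
$$

The embedding of a measure $Q$ is $\mu_Q=\int\phi\,dQ$, and $\mathrm{MMD}(Q,Q')=\|\mu_Q-\mu_{Q'}\|$. As an operator, $y\otimes z$ maps $u$ to $\langle z,u\rangle y$.

**Definition 1 (Ridge Estimator).** Let $(Z_t,Y_t)_{t\ge1}$ be i.i.d. copies of a pair $(Z,Y)$ of bounded random vectors in separable Hilbert spaces. For $\lambda>0$, set

$$
\Sigma=\mathbb E[Z\otimes Z],\qquad 
\widehat\Sigma=\frac1T\sum_{t=1}^T Z_t\otimes Z_t,\qquad 
\widehat C=\Big(\frac1T\sum_{t=1}^T Y_t\otimes Z_t\Big)(\widehat\Sigma+\lambda I)^{-1}.
$$

We call $\widehat C$ the ridge regression of $Y$ on $Z$.

**Problem Formulation.** The target is $\psi(x)=\mu_{P(\cdot\mid x)}=\mathbb E[Y\mid X=x]$. The GCE model consists of bounded operators $C_j=\mathcal C_{O^i|A^jH^j}$ and two identities, Equations 4 and 5 of Cheng et al. (2025):

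$$
\mathbb E[Y^j\mid X^j]=C_j\zeta_j(X), \tag{E}
$$

$$
\psi(x)=\sum_j C_j\zeta_j(x). \tag{A}
$$

Here $Y^j$ is the bounded response attributed to neighbor $j$. By (A), conditioning on the input features gives the same mean as conditioning on $X$. The prediction from $T$ i.i.d. samples is

$$
\widehat\psi(x)=\sum_j\widehat C_j\zeta_j(x).
$$

We consider two estimators.

- **Edge-wise.** Each $\widehat C_j$ is the ridge regression of $Y^j$ on $\zeta_j(X)$. The formula in Appendix E.2 of Cheng et al. is the case $Y^j=Y$. Their proof takes $C_j$ to be the conditional embedding operator of that regression, which is (E) with $Y^j=Y$.
- **Joint.** The $\widehat C_j$ are the blocks of the ridge regression of $Y$ on $\zeta(X)$. This requires no attribution of the response to neighbors.

An input $x$ is *admissible* if, in each regression used, its feature is orthogonal to $\ker\Sigma$. Cheng et al. invert their covariance operators, and when these are injective **every input is admissible**. Without injectivity, every $x$ in the support of $X$ is still admissible. Indeed, if $\Sigma u=0$ then $\mathbb E\langle u,Z\rangle^2=0$, so $\langle u,Z\rangle$, a continuous function of the input, vanishes on the support.

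**Definition 2 (Induced Distribution).** $\widehat P(\cdot\mid x)$ is the probability measure on $\mathbb O$ whose embedding is nearest to $\widehat\psi(x)$.

Existence and uniqueness are shown in Appendix A.2. If $\widehat\psi(x)$ already embeds a probability measure, as the original proof presumes, then $\widehat P(\cdot\mid x)$ is that measure.

## 3 Consistency of Graph Controllable Embeddings

We first state the theorem and the inequality behind it. We then strengthen the mode of convergence and compare the argument with the original one. Throughout, the regularization is deterministic and satisfies

$$
\lambda_T\to0,\qquad \inf_T T\lambda_T>0. \tag{R}
$$

This includes the original condition $\lambda_T\downarrow0$, $T\lambda_T\to\infty$.

### 3.1 Foundation: Weights and Consistency

> **Theorem 1 (Consistency and Convergence of GCE).** Assume (A) and (R). Use either the edge-wise estimator, assuming (E), or the joint estimator. Then for every admissible input $x$,
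> $$\mathbb E\,\|\widehat\psi(x)-\psi(x)\|^2\to0 .$$
> Moreover, $\mathrm{MMD}\big(\widehat P(\cdot\mid x),P(\cdot\mid x)\big)\le\|\widehat\psi(x)-\psi(x)\|$, and $\widehat P(\cdot\mid x)\to P(\cdot\mid x)$ weakly, in probability.

The original proof ends with convergence in probability, which Theorem 1 implies. The statistical content is the following bound.

> **Lemma 1 (Error at One Input).** In Definition 1, suppose that $\|Z\|\le\kappa$, $\|Y\|\le b$, and $\mathbb E[Y\mid Z]=CZ$ for a bounded operator $C$. For all vectors $z$ and $u$,
> $$\mathbb E\|\widehat Cz-Cz\|^2\le \max\Big\{\|C\|^2,\frac{b^2}{T\lambda}\Big\}\Big(\|z-\Sigma u\|^2+\Big(\lambda+\frac{\kappa^2}{T}\Big)\kappa^2\|u\|^2\Big). \tag{1}$$
> In particular, under (R) the left side tends to zero for every $z\perp\ker\Sigma$.

The idea is that $\widehat Cz=\sum_t w_tY_t$, where $w$ minimizes

$$
J(v)=\Big\|z-\sum_{t=1}^T v_tZ_t\Big\|^2+T\lambda\|v\|^2,\qquad v\in\mathbb R^T. \tag{2}
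$$

The first term controls the bias and the second controls the variance. It therefore suffices to exhibit some $v$ with small $J(v)$, and the inverse of $\widehat\Sigma+\lambda I$ never has to be estimated. The proofs are in Appendices A.1 and A.2.

### 3.2 Almost Sure Convergence

> **Theorem 2 (Strong Consistency of GCE).** Under the hypotheses of Theorem 1, almost surely $\widehat\psi(x)\to\psi(x)$ in $\mathcal H$ and $\widehat P(\cdot\mid x)\to P(\cdot\mid x)$ weakly.

No logarithmic growth of $T\lambda_T$ is required. The reason is that the weight vectors for all sample sizes and penalties form a set with small covering numbers (Appendix A.3). Lai et al. (1979) proved a result in the same spirit for finite-dimensional least squares. Theorem 1 does not depend on this argument.

### 3.3 Comparison of the Proofs: Tools and Scope

| Property | Cheng et al. (2025) | Proof of Theorem 1 |
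|---|---|---|
| Quantity controlled | the operator, in norm | one prediction |
| Probabilistic tool | strong law for Hilbert–Schmidt operators | variance of an independent sum |
| Analytic tool | perturbation of inverse operators | minimizing a quadratic |
| Embedding operators | necessarily compact | all bounded operators |
| Regularization | $T\lambda_T\to\infty$ | $\inf_T T\lambda_T>0$ |
| Finite-sample bound | none in this proof | inequality (1) |

The proof of Theorem 1 uses no concentration inequality, spectral decomposition, or source condition.

## 4 Result Analysis

*(1) Could one prove convergence in operator norm instead? No.* Take one object with a single action whose feature is $1$. Let $O=H$ be uniform on $[0,1]$, with the same Gaussian kernel for both. The embedding operator is the identity on an infinite-dimensional space. Since $\widehat C$ has finite rank, $\|\widehat C-I\|\ge1$ for every $T$. Theorem 1 nevertheless applies. See Mollenhauer et al. (2022) for regression with non-compact operators.

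*(2) Does (A) alone justify regressing the whole response on each neighbor separately? No.* This is the familiar difference between marginal and joint fitting in additive models (Buja et al., 1989).

> **Proposition 1 (Limit of Separate Regressions).** Assume (R), and suppose that $\mathbb E[Y\mid X^j]=D_j\zeta_j(X)$ for bounded operators $D_j$. At every admissible $x$, the edge-wise prediction with $Y^j=Y$ converges in mean square to $\sum_jD_j\zeta_j(x)$. If $|\mathcal E(i)|\ge2$ and $\mathbb EY\ne0$, this limit differs from $\psi(x)$ on a set of inputs of positive probability.

The condition $\mathbb EY\neq0$ always holds for a Gaussian kernel. For a concrete case, let $H^1,H^2$ be independent fair bits with one-hot features $e_0,e_1$ and trivial actions. Let the next observation copy $H^1$ or $H^2$ according to a fair coin. Then (A) holds with $C_1=C_2=I/2$, but the separate regressions sum in the limit to $\psi(x)+(\tfrac12,\tfrac12)$.

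Thus the original theorem is false if read with the printed formula and (A) alone. It is true with (E), which its proof uses. In the example, (E) holds for $Y^j=Y\,\mathbf 1\{\text{the coin selects }j\}$. The joint estimator is consistent without observing the coin.

*(3) Is admissibility needed? Yes.* If $\Sigma u=0$, then $CZ=(C+y\otimes u)Z$ almost surely for every $y$. The regression model therefore does not determine $Cz$ when $\langle u,z\rangle\ne0$ (cf. Mollenhauer et al., 2022, Corollary 3.6).

## 5 Conclusion

Consistency of GCE follows from comparing the ridge weights with one explicit competitor. The argument needs only bounded embedding operators, and the same variational description of the weights leads to almost sure convergence. Like the original theorem, our results assume i.i.d. samples, fixed features, and an exact additive model. They do not address learned features, dependent trajectories, or the mean field approximation.

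## Appendix A: Theoretical Analysis

### A.1 Proof of Lemma 1

**Step 1: The ridge weights minimize $J$.** Put $q=(\widehat\Sigma+\lambda I)^{-1}z$ and $w_t=\langle q,Z_t\rangle/T$. Then

$$
\widehat Cz=\sum_t w_tY_t,\qquad z-\sum_t w_tZ_t=z-\widehat\Sigma q=\lambda q .
$$

Hence $\partial_tJ(w)=-2\langle\lambda q,Z_t\rangle+2T\lambda w_t=0$ for every $t$. Since $J$ is convex, $w$ minimizes it.

**Step 2: $J$ bounds the error.** With $\varepsilon_t=Y_t-CZ_t$,

$$
\widehat Cz-Cz=C\Big(\sum_t w_tZ_t-z\Big)+\sum_t w_t\varepsilon_t . \tag{3}
$$

Given $Z_1,\dots,Z_T$, the weights are fixed and the $\varepsilon_t$ are independent and centered, with second moments at most $b^2$. The cross terms vanish, so

$$
\mathbb E\big[\|\widehat Cz-Cz\|^2\mid Z_1,\dots,Z_T\big]
\le\|C\|^2\Big\|z-\sum_t w_tZ_t\Big\|^2+b^2\|w\|^2
\le\max\Big\{\|C\|^2,\frac{b^2}{T\lambda}\Big\}J(w).
$$

**Step 3: A competitor.** Take $v_t=\langle u,Z_t\rangle/T$. By Step 1,

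$$
J(w)\le J(v)\le\|z-\widehat\Sigma u\|^2+\lambda\kappa^2\|u\|^2. \tag{4}
$$

The vector $\widehat\Sigma u$ is an average of $T$ i.i.d. vectors with mean $\Sigma u$ and norm at most $\kappa^2\|u\|$. Thus

$$
\mathbb E\|z-\widehat\Sigma u\|^2\le\|z-\Sigma u\|^2+\kappa^4\|u\|^2/T,
$$

which proves (1).

Under (R), the maximum in (1) is bounded. For fixed $u$, the other factor tends to $\|z-\Sigma u\|^2$. This is arbitrarily small when $z\perp\ker\Sigma$, because the range of the self-adjoint operator $\Sigma$ is dense in $(\ker\Sigma)^\perp$. ∎

### A.2 Proof of Theorem 1

**Step 1: Embeddings.** For the edge-wise estimator, (E) and the tower property allow us to apply Lemma 1 to $(\zeta_j(X),Y^j)$. This gives $\widehat C_j\zeta_j(x)\to C_j\zeta_j(x)$ in mean square. Sum over the finitely many neighbors and use (A).

For the joint estimator, apply Lemma 1 once, to $(\zeta(X),Y)$ and the operator $C(\bigoplus_jz_j)=\sum_jC_jz_j$. The hypothesis of the lemma follows from (A).

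**Step 2: Distributions.** We use a standard compactness argument (cf. Simon-Gabriel & Schölkopf, 2018). The probability measures on $\mathbb O$ form a compact metrizable space under weak convergence. The affine map $Q\mapsto\mu_Q$ is injective because $k$ is characteristic. It is continuous because $Q_n\to Q$ implies weak convergence of the product measures, and hence

$$
\|\mu_{Q_n}-\mu_Q\|^2=\iint k\;d(Q_n-Q)\,d(Q_n-Q)\to0 .
$$

It is therefore a homeomorphism onto a compact convex subset of $\mathcal H$. The nearest-point projection onto this set is well defined, is 1-Lipschitz, and fixes $\psi(x)$. This justifies Definition 2 and gives the MMD inequality. It also shows that $\widehat P(\cdot\mid x)$ is a continuous function of $\widehat\psi(x)$, so weak convergence follows from Step 1. ∎

### A.3 Proof of Theorem 2

By the two steps of Appendix A.2, it suffices to prove that $\widehat Cz\to Cz$ almost surely in the setting of Lemma 1, under (R) and for $z\perp\ker\Sigma$.

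Replacing $(Z,z,C,\lambda)$ by $(cZ,cz,C/c,c^2\lambda)$ changes neither $\widehat Cz$ nor $Cz$. We may therefore assume $\rho_T:=T\lambda_T\ge1$ and, by linearity in $z$, that $\|z\|\le1$. Write $w^T$ for the weights at sample size $T$, padded with zeros to lie in $\ell^2$.

**Step 1: The bias and the weights vanish.** Choose $u_m$ with $\Sigma u_m\to z$. By the strong law of large numbers in a separable Hilbert space, almost surely $\widehat\Sigma u_m\to\Sigma u_m$ for every $m$. Then (4) gives $J(w^T)\to0$. Hence the first term of (3) tends to zero, and $\|w^T\|\to0$.

Condition on an input sequence $(Z_t)$ with these properties. It remains to show that $\sum_tw^T_t\varepsilon_t\to0$ almost surely.

**Step 2: The weights have small covering numbers.** For $n\ge1$ and $\rho\ge1$, let $w(n,\rho)$ minimize

$$
F_{n,\rho}(v)=\rho^{-1}\Big\|z-\sum_{t\le n}v_tZ_t\Big\|^2+\|v\|^2
$$

over $\mathbb R^n\subset\ell^2$, and let $\beta(n,\rho)$ be the minimum. Then $w^T=w(T,\rho_T)$. Comparison with $v=0$ gives $\|w(n,\rho)\|^2\le\beta(n,\rho)\le1/\rho$.

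The Hessian of $F_{n',\rho}$ is at least $2I$, so $F_{n',\rho}(v)\ge\beta(n',\rho)+\|v-w(n',\rho)\|^2$. For $n\le n'$, take $v=w(n,\rho)$ to obtain

$$
\|w(n,\rho)-w(n',\rho)\|^2\le\beta(n,\rho)-\beta(n',\rho). \tag{5}
$$

Next, $w(n,\rho)=(K+\rho I)^{-1}g$, where $K_{st}=\langle Z_s,Z_t\rangle$ and $g_t=\langle z,Z_t\rangle$. Thus $\|\partial_\rho w\|=\|(K+\rho I)^{-1}w\|\le\rho^{-3/2}$, and integration gives

$$
\|w(n,\rho)-w(n,\rho')\|\le2\,|\rho^{-1/2}-\rho'^{-1/2}|. \tag{6}
$$

Fix $0<\delta\le1$. Round $\rho^{-1/2}$ up to a multiple of $1/\lceil1/\delta\rceil$, and call the resulting penalty $\bar\rho$. Classify the pairs $(n,\rho)$ by $\bar\rho$ and by $\lfloor\beta(n,\bar\rho)/\delta^2\rfloor$. There are at most $(2/\delta)(2/\delta^2)$ classes. By (5) and (6), the weights in one class have diameter at most $2\delta+\delta+2\delta$.

It follows that, for $0<\eta\le2$, each set $S_n=\{0\}\cup\{w^T:T\ge n\}$ is covered by at most $1+500\eta^{-3}$ closed balls of radius $\eta$ centered in $S_n$.

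**Step 3: The noise vanishes.** Conditionally, the $\varepsilon_t$ are independent and centered, and $\|\varepsilon_t\|\le2b$. Put $U_v=\|\sum_tv_t\varepsilon_t\|$. Since $|U_v-U_{v'}|\le U_{v-v'}$, Lemma 2 below shows that the hypothesis of Lemma 3 holds with $L=2b$. As $U_0=0$, the conditional expectation satisfies

$$
\mathbb E\sup_{T\ge n}U_{w^T}\le 2K_0b\int_0^{\operatorname{diam}S_n}\sqrt{\log(1+500\eta^{-3})}\,d\eta .
$$

The integrand is integrable at zero, and $\operatorname{diam}S_n\to0$ by Step 1, so the right side tends to zero. The suprema decrease with $n$, so they tend to zero almost surely. Integrating over the input sequence completes the proof. ∎

### A.4 Proof of Proposition 1

Apply Lemma 1 to $(\zeta_j(X),Y)$ for each $j$ and sum to obtain the limit. Its mean over inputs is $\sum_j\mathbb E\,\mathbb E[Y\mid X^j]=|\mathcal E(i)|\,\mathbb EY$, whereas $\mathbb E\psi(X)=\mathbb EY$. If $|\mathcal E(i)|\ge2$ and $\mathbb EY\ne0$, the two functions cannot agree almost surely. ∎

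## Appendix B: Auxiliary Lemmas

These two published results are used only for Theorem 2.

**Lemma 2 (Hoeffding's Inequality in Hilbert Space; Pinelis, 1994, Theorem 3.5).** If $\xi_1,\dots,\xi_n$ are independent centered vectors in a separable Hilbert space with $\|\xi_t\|\le c_t$, then for all $r>0$,

$$
\mathbb P\Big(\Big\|\sum_t\xi_t\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_tc_t^2}\Big).
$$

**Lemma 3 (Dudley's Inequality; Vershynin, 2018, Section 8.1).** Let $(U_v)_{v\in S}$ be a real process on a countable metric space $(S,d)$. Suppose that for all $v\ne v'$ and $r>0$,

$$
\mathbb P(|U_v-U_{v'}|\ge r)\le2\exp\Big(-\frac{r^2}{2L^2d(v,v')^2}\Big).
$$

Let $\mathcal N(S,\eta)$ be the least number of closed balls of radius $\eta$ covering $S$. There is an absolute constant $K_0$ such that, for every $v_0\in S$,

$$
\mathbb E\sup_{v\in S}|U_v-U_{v_0}|\le K_0L\int_0^{\operatorname{diam}S}\sqrt{\log\mathcal N(S,\eta)}\,d\eta .
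$$
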